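# Skip-Fun: A Sharp Threshold for Unlearning Strongly Convex Federated Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate federated unlearning asks for a model that is indistinguishable from a retrained one and cheaper to obtain. We study when this is possible for the learner and the definition used by Appro-Fun (Xiong, Li and Cai): $T$ rounds of full-batch federated gradient descent on $\tau$-strongly convex, $\mu$-smooth, Hessian-Lipschitz losses. We take dimension at least two, step size $\eta<1/\mu$ and a Gaussian initialization, and we let the learner add output noise of scale $\rho^T$, where $0\le\rho<1$. The unlearner holds the training log and pays for each new point at which the other clients evaluate derivatives. As $T$ grows with all else fixed and $0<\delta<1$, the optimal worst-case expected cost of $(\epsilon,\delta)$-unlearning is $(1-\delta+o(1))T$ if $\max\{\rho,1-\eta\mu\}<(1-\eta\tau)^2$. It is $(1-\delta+o(1))\log_2T$ under the opposite strict inequality. For the noiseless learner, the transition is therefore at condition number $2-\eta\tau$. Beyond it, the noise that restores a speed-up is, on the exponential scale, the square of the optimization error. The linear lower bound extends to precomputed meta-data, with an explicit trade-off.**

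***Index Terms*—federated learning, machine unlearning, oracle complexity, lower bounds**

## I. Introduction

Models are trained on data that people may later withdraw, and data protection laws give them the right to do so. Erasing a record from a database leaves its influence in the model. Retraining removes that influence, but in a federated system it calls every client back for every round. Machine unlearning [2], [3] aims at the same effect for a lower price.

Xiong, Li and Cai [1] formulate this aim for federated gradient descent. Their Definition 1 requires the unlearned model to be $(\epsilon,\delta)$-indistinguishable from the output of the training algorithm on the remaining data. They also require unlearning to cost less than retraining. Their method, Appro-Fun, takes a Newton step at the requesting client and adds Gaussian noise at the server.

Two questions remain. (i) *Feasibility.* The training algorithm in [1] adds no noise, so its only possible randomness is the initialization. Can any fast procedure reproduce its output distribution? (ii) *Noise level.* If the learner may add noise, how much does a speed-up need? Standard analyses calibrate the noise to the optimization error [8], [9], but they do not use the randomness already present in the initialization.

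One threshold answers both questions. Write $a=1-\eta\tau$ and $b=1-\eta\mu$ for the slowest and fastest contraction rates of gradient descent, so that the worst-case optimization error has order $a^T$. Let $\sigma$ be the scale of the learner's output noise, and put $c=\max\{b,\sigma^{1/T}\}$. For smooth, strongly convex losses whose $p$-th derivative is Lipschitz, the threshold is $c=a^p$. The setting of [1] is $p=2$ and $\sigma=0$. Our contributions, under the assumptions of Section III, are as follows.

- If $c<a^p$ and $d\ge2$, every unlearning algorithm needs $(1-\delta)T$ queries in the worst case, up to an explicit logarithmic term. It may know the requester's data, the training log, and all derivatives at each queried point. We also bound the benefit of offline queries and of arbitrary stored bits.
- If $c$ exceeds $a^p$ by a fixed margin and the initialization is a nondegenerate Gaussian, our algorithm Skip-Fun needs only $\log_pT+O(\ln(2d/\delta))$ queries. It adds no noise beyond the learner's own.
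- With the training log as meta-data, a matching logarithmic lower bound determines the leading term of the optimal cost on both sides of the threshold.

Section II reviews earlier work and Section III fixes the setting. Section IV states the bounds and the algorithm, Section V derives the optimal speed-up ratio, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Works

Unlearning is called exact or approximate according to how closely it reproduces the law of the retrained model.

Exact methods usually design the learner around deletion. Examples are summation forms [2], quantized clustering [3], sharding [4], and total-variation stability [5]. In this paper the learner is prescribed.

Approximate methods tolerate an $(\epsilon,\delta)$ discrepancy. Guo *et al.* [6] and Sekhari *et al.* [7] mask the error of a Newton step with noise. Neel *et al.* [8] and Allouah *et al.* [9] mask the optimization error of gradient descent, and Doikov and Koloskova [10] do so for a globally convergent second-order method. DeltaGrad [11] and FedEraser [12] shorten retraining by using the stored trajectory. On the negative side, Huang and Canonne [13] bound the deletion capacity when no side information is kept.

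The closest unlearning lower bound is due to Van Waerebeke *et al.* [14]. They find a regime in which stochastic first-order methods without the deleted data cannot asymptotically beat retraining, and they later show that the deleted data can help [15]. Their task is to reach a target risk while hiding the deleted data. Ours is to reproduce a prescribed learner, so neither result implies the other. Our bound allows the deleted data, higher derivatives and preprocessing, and it has a sharp leading constant.

Several of our tools come from other fields. The inequality $a^p<b$ is the classical condition in Sternberg's normal form theory for contractions [16]. Lemma 1 is a Lyapunov–Perron shadowing argument [17], and shadowing was applied to optimization in [18]. Hidden bumps are standard in lower bounds for differential equations [19]. Running many instances to remove advice is a technique from cryptography [20]. Theorem 3 is a version of the known doubly logarithmic oracle lower bound [21], [22], adapted to the training log and to the constant we need. To our knowledge, the threshold for unlearning and Theorems 1 and 2 are new.

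## III. Preliminary

There are $K\ge2$ clients with disjoint datasets $\mathcal D_k$, whose union $\mathcal D$ has $n$ records. A record $z$ has a loss $l(\cdot,z)$ on $\mathbb R^d$. Let $L_k$ be the average loss of client $k$. We use the learner of [1], with an explicit initialization and optional output noise.

---
**Algorithm 1** Federated learning $\mathscr A$

**Input:** rounds $T$, step size $\eta$, scales $s,\sigma\ge0$

1. Draw $\xi^0\sim\mathcal N(0,s^2I)$.
2. For $t=0,\dots,T-1$, set $\xi^{t+1}=\sum_k\frac{|\mathcal D_k|}{|\mathcal D|}\big(\xi^t-\eta\nabla L_k(\xi^t)\big)$.
3. Return $\xi^T+\mathcal N(0,\sigma^2I)$.

---

Each round is a gradient step on the average loss of the whole dataset. Fix an integer $p\ge2$, constants $0<\tau<\mu$ and $M,\iota>0$, and a step size $0<\eta<1/\mu$. Every loss is $C^{p+1}$ and satisfies the following conditions, in operator norm.

1) **(Smoothness)** $\nabla^2l\preceq\mu I$.
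2) **(Bounded Initial Gradient)** $\|\nabla l(0,z)\|\le\iota$.
3) **(Strong Convexity)** $\nabla^2l\succeq\tau I$.
4) **(Higher-Order Smoothness)** $\|\nabla^kl\|\le M$ for $3\le k\le p+1$.

For $p=2$ these are the assumptions of [1], imposed on each record, with one adjustment. A strongly convex function cannot be Lipschitz on all of $\mathbb R^d$, so we impose the Lipschitz bound at the origin. Each loss is then $(\iota+\mu R)$-Lipschitz on the ball of radius $R$. Throughout,

$$a=1-\eta\tau,\qquad b=1-\eta\mu,\qquad c=\max\{b,\sigma^{1/T}\}.$$

## IV. Query Complexity of Approximate Federated Unlearning

Client $j$ holds $n_j<n$ records and asks to delete a subset $\mathcal U_j$ of size $m$, where $1\le m<n_j$. Write $\mathcal D^u=\mathcal D\setminus\mathcal U_j$. All numerical parameters, and $j$ itself, are known in advance.

**Definition 1** ([1], following [3]). *An algorithm with output $\tilde w$ is an $(\epsilon,\delta)$-approximate federated unlearning algorithm if, for every dataset satisfying 1)–4), every request and every Borel set $S$,*

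$$\Pr[\tilde w\in S]\le e^\epsilon\Pr[\mathscr A(\mathcal D^u)\in S]+\delta,$$

*and the same inequality holds with the two outputs exchanged. The probabilities include the randomness of the original training.*

A *query* at $w$ returns the value and all existing derivatives of every record's loss at $w$. The algorithm has unlimited computation on real numbers, and it knows the losses in $\mathcal D_j$ completely. Its other information comes from four sources, in this order.

- The *training log* contains $\xi^0,\dots,\xi^T$, the trained model, and the answer to a query at each $\xi^t$.
- The *advice* is a string of $B$ bits, an arbitrary function of the dataset and of the randomness.
- At most $P$ adaptive *offline queries* are made before the request arrives.
- Adaptive *online queries* are made after it arrives.

The cost $Q$ is the expected number of online queries, maximized over datasets and requests. Retraining has $Q=T$.

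The following intuition guides both bounds. In round $t$ the iterate is about $a^t$ from the minimizer, so a Taylor model of degree $p$ predicts its gradient to within about $a^{pt}$. Consider an error of this size in a direction that contracts at rate $\beta$. The initialization hides it if $a^{pt}\ll\beta^t$, and the output noise hides it if $a^{pt}\beta^{T-t}\ll\sigma$. When $c<a^p$, there is a rate $\beta$ for which both mechanisms fail in almost every round.

### A. Lower Bound below the Threshold

**Theorem 1.** *Let $d\ge2$, $s\ge0$, $\epsilon\ge0$ and $0\le\delta<1$. Suppose that $c<a^p$, and put $\omega=\ln(a^p/c)$. For an integer $1\le N\le\binom{n_j}{m}$, let*

$$\Gamma=\max\Big\{n,\,N,\,T,\,e^\epsilon,\,s,\,\frac1b,\,\frac1{\eta\tau},\,\frac1{\eta M},\,\frac1{\eta\iota}\Big\}.$$

*Every $(\epsilon,\delta)$-approximate federated unlearning algorithm satisfies*

$$Q+\frac PN+\frac{2B}{N\omega}\ \ge\ (1-\delta)T-C_p\frac{\ln\Gamma}{\omega},\tag{1}$$

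*where $C_p$ depends only on $p$.*

The proof is in Appendix A. It covers deterministic initialization, and it uses only the first inequality of Definition 1.

### B. Skipping Rounds above the Threshold

Let $F$ be the average loss on $\mathcal D^u$, let $w^*$ be its minimizer, and put $G(w)=w-\eta\nabla F(w)$. Then $bI\preceq DG\preceq aI$, and $DG$ is $\eta M$-Lipschitz. Skip-Fun runs a few true rounds and lets the server simulate the rest. Appendix B specifies the parameters $t_0$ and $r$. If $T\le t_0$, we simply retrain.

---
**Algorithm 2** Skip-Fun

1. Client $j$ deletes $\mathcal U_j$.
2. Find $\hat w$ with $\|\hat w-w^*\|\le ra^T$ by a local method of order $p$.
3. Query at $\hat w$ and form the degree-$p$ Taylor polynomial $\tilde F$ of $F$ there.
4. Draw a fresh $\xi^0\sim\mathcal N(0,s^2I)$ and run $t_0$ rounds of Algorithm 1 on $\mathcal D^u$.
5. At the server, run the other $T-t_0$ rounds with $\tilde G(w)=w-\eta\nabla\tilde F(w)$.
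6. Return $\xi^T+\mathcal N(0,\sigma^2I)$.

---

The error of step 5 can be far larger than $\sigma$. The next lemma moves its slowly contracting part back into the starting point, and leaves only the rapidly contracting part in the output.

**Lemma 1.** *Let $0<\gamma<c_0<1$, and suppose that $J=DG(w^*)$ has no eigenvalue in $(c_0-\gamma,c_0+\gamma)$. Let $\mathcal B$ be the closed ball about $w^*$ of radius $r\le\gamma/(8\eta M)$. Let $v_0,\dots,v_\ell:\mathcal B\to\mathcal B$ be 1-Lipschitz maps, with $v_0$ the identity. Suppose that each defect $e_t=G\circ v_t-v_{t+1}$ has supremum norm and Lipschitz constant at most $\Delta c_0^t$, and that*

$$\Delta':=\frac4\gamma\Big(1+\frac{4\eta M}{\gamma}\Big)\Delta\le r.$$

*Then there is a map $\Psi:\mathcal B\to\mathbb R^d$ such that $\Psi-\mathrm{id}$ has supremum norm and Lipschitz constant at most $\Delta'$, and*

$$\|G^\ell(\Psi(z))-v_\ell(z)\|\le\Delta'c_0^\ell\qquad(z\in\mathcal B).\tag{2}$$

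*If every eigenvalue of $J$ exceeds $c_0$, the left side of (2) is zero.*

*Proof.* Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $J$ above and below $c_0$. Give finite sequences the norm $\|f\|_*=\max_tc_0^{-t}\|f_t\|$. For $0\le t\le\ell$, define

$$(\Lambda f)_t=\sum_{k=0}^{t-1}J^{t-1-k}\Pi_-f_k-\sum_{k=t}^{\ell-1}J^{t-1-k}\Pi_+f_k.$$

Then $(\Lambda f)_{t+1}=J(\Lambda f)_t+f_t$. By a geometric series, each of the two sums has norm at most $c_0^t\|f\|_*/\gamma$. Hence $\|\Lambda\|\le2/\gamma$.

For a sequence $h$ with $\|h\|_*\le4\Delta/\gamma$, put

$$f_t(h,z)=G(v_t(z)+h_t)-G(v_t(z))-Jh_t+e_t(z).$$

All arguments of $G$ here lie within $2r$ of $w^*$. Thus $f$ is Lipschitz in $h$ with constant $2\eta Mr\le\gamma/4$. Also $\|f(0,z)\|_*\le\Delta$. So $h\mapsto\Lambda f(h,z)$ maps this ball of sequences into itself and contracts by a factor $1/2$. Let $h(z)$ be its fixed point.

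The map $v\mapsto G(v+h_t)-G(v)$ is $\eta M\|h_t\|$-Lipschitz. Hence $f$ is Lipschitz in $z$ with constant $(1+4\eta M/\gamma)\Delta$, and $h(z)$ is $\Delta'$-Lipschitz.

The fixed-point equation gives $v_{t+1}+h_{t+1}=G(v_t+h_t)$. With $\Psi(z)=z+h_0(z)$, we obtain $G^\ell(\Psi(z))=v_\ell(z)+h_\ell(z)$, which proves (2). Finally, $h_\ell$ lies in the range of $\Pi_-$, so it vanishes when $\Pi_-=0$. □

**Theorem 2.** *Let $s>0$ and $0<\delta<1$, and fix $\bar c\in(a^p,1)$. If $c\ge\bar c$, then Skip-Fun is a $(0,\delta)$-approximate federated unlearning algorithm. It always makes at most*

$$\log_pT+C\ln(2d/\delta)$$

*online queries, where $C$ depends only on $p,\tau,\mu,M,\iota,\eta,s,\bar c$. It uses no meta-data, and only derivatives of $F$ of order at most $p$.*

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the logarithm cannot be removed.

**Theorem 3.** *Let $P=B=0$ and $\sigma\le\rho^T$, where $0\le\rho<1$. As $T\to\infty$ with $\rho$ and all parameters other than $\sigma$ fixed, every $(\epsilon,\delta)$-approximate federated unlearning algorithm satisfies*

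$$Q\ge(1-\delta)\log_pT-O(\ln\ln T).$$

## V. Speed-up Ratio

The experiments of [1] report the ratio of retraining time to unlearning time. We report no experiments, and instead compute the best worst-case ratio $T/Q$ in the query model.

### A. The Threshold

**Corollary 1.** *Fix $d\ge2$, $s>0$, $\epsilon\ge0$, $0<\delta<1$, $0\le\rho<1$, and the remaining parameters. Let $\sigma=\rho^T$ and $P=B=0$. As $T\to\infty$, the optimal cost is as in Table I.*

TABLE I: Optimal cost and speed-up ratio

| Regime | Optimal $Q$ | Limit behavior of $T/Q$ |
|---|---|---|
| $\max\{b,\rho\}<a^p$ | $(1-\delta)T-O(\ln T)$ | $\to1/(1-\delta)$ |
| $\max\{b,\rho\}>a^p$ | $(1-\delta)\log_pT\pm O(\ln\ln T)$ | $\sim T/((1-\delta)\log_pT)$ |

*Proof.* The lower bounds are Theorem 1 with $N=1$, and Theorem 3. For the upper bounds, return the old model with probability $\delta-\delta'$, and otherwise run a $(0,\delta')$ algorithm. The total variation error is at most $\delta$. In the first row, use retraining and $\delta'=0$. In the second, use Skip-Fun and $\delta'=1/\ln T$. □

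### B. Consequences

*1) The noiseless learner.* For $p=2$ and $\sigma=0$, the first row of Table I applies exactly when $\mu/\tau>2-\eta\tau$. Appro-Fun makes no online query to the other clients. Therefore, for large $T$, it cannot meet Definition 1 on this loss class against the noiseless learner. Its Gaussian-mechanism argument needs a retrained model that is also perturbed, as in [7]. Theorem 1 shows that this cannot be repaired by changing the unlearning step while keeping an asymptotic speed-up above $1/(1-\delta)$.

The obstruction does not require long training. If $\eta=1/(2\mu)$ and $\mu/\tau\ge8$, then $\omega\ge1/2$. With $P=B=0$, at most $\delta T+O(\ln\Gamma)$ queries can be saved, and $\Gamma$ grows only polynomially with the condition number.

*2) The necessary noise.* For $p=2$ and fixed $0<\kappa<2$, noise $\sigma=(a^T)^{2-\kappa}$ permits logarithmic cost at every condition number, by Theorem 2. Conversely, suppose that $d\ge2$, $P=B=0$, $\delta\le1/2$ and $Q\le T/4$. Then (1) with $N=1$ gives

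$$\max\{b^T,\sigma\}\ge(a^T)^2\,\Gamma^{-4C_2}.$$

So, unless $b^T$ already meets this bound, the noise must be the squared optimization error up to a polynomial factor.

*3) Precomputation.* The term $P/N$ in (1) has the right coefficient. Take $N=\binom{n_j}{m}$. Retrain offline for a uniformly random set of $k\le(1-\delta)N$ requests. For an uncovered request, retrain online with probability $(1-\delta-k/N)/(1-k/N)$, and otherwise return the old model. This is a $(0,\delta)$ algorithm with $Q+P/N=(1-\delta)T$.

## VI. Conclusion & Further Work

For federated gradient descent with Gaussian initialization, the query cost of approximate unlearning jumps from linear to logarithmic when $c$ crosses $a^p$. For the assumptions of [1], this identifies both the condition number at which noiseless training becomes hard to unlearn and the noise that makes it easy again.

The boundary $c=a^p$ is not settled here. The lower bounds use constructed losses, so they do not exclude faster methods for a particular family such as logistic regression, or for a different learner. We also count queries in exact arithmetic, and a Hessian query takes longer than a gradient query. Finite precision, multiple local steps and client sampling are natural next cases.

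## APPENDIX

Fix a smooth function $\zeta$ supported in $(-2,2)$ with $\zeta(v)=v$ on $[-1,1]$. Other symbols introduced in a proof are local to it.

### A. Proof of Theorem 1

*Proof.* Implicit constants depend only on $p$. We have $\Gamma\ge3$ and $\omega\le\ln(1/b)\le\ln\Gamma$. We may assume that $Q$ is finite and that $\omega T\ge C_p\ln\Gamma$ for a large $C_p$, since otherwise (1) is trivial. Put

$$\alpha=ae^{-1/T},\qquad\beta=ce^{1/T},\qquad\lambda=\alpha^p/\beta\ge e^{\omega/2}.$$

Then $b<\beta<\alpha^2<\alpha<a$. Both $\alpha$ and $1-\alpha$ are at least $1/\Gamma$. Each of $a-\alpha$, $\beta-b$ and $\alpha-\beta$ is at least $1/(2\Gamma^2)$.

**Step 1: cells and regular runs.** Put $g=1/(2\Gamma)$, $R=\Gamma^3$, $\nu=\Gamma^{-7}$ and $r_k=R\alpha^k$. Write points as $w=(x^*+x,y,w')$, where $x^*\in[0,g]$ is chosen below. For $k\ge0$, define the *cell*

$$I_k=\{x:r_{k+1}<|x|<r_k\}.$$

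Its *core* is $\{x:(1+\nu)r_{k+1}\le|x|\le(1-\nu)r_k\}$. Let $k^*$ be the largest $k$ with $r_k\ge1/R$.

Call a run of Algorithm 1 *regular* if the following hold:

- Its initial coordinate $x_0$ lies in a core, and $|x_0|\ge1/R$.
- Its initial coordinate $y_0$ satisfies $|y_0|\le R$.
- The first two coordinates of its output noise are at most $\sigma R$ in absolute value.

If $x^*$ is uniform on $[0,g]$, then $x_0$ has density at most $2\Gamma$. The excluded points of $(-R,R)$ have measure at most $4\nu R/(1-\alpha)+2/R\le6\Gamma^{-3}$. By Chebyshev's inequality, the other failures have total probability at most $\Gamma^{-2}$. We can therefore fix $x^*$ so that

$$\Pr[\text{the run is not regular}]\le13\Gamma^{-2}.\tag{3}$$

**Step 2: separated requests.** Let $U_1,\dots,U_N$ be distinct $m$-subsets of the records of client $j$, and let $U_0=\emptyset$. Assign each record $z$ of client $j$ a number $g_z\in[0,g]$, and put

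$$u_i=\frac{\sum_{z\in\mathcal D_j\setminus U_i}g_z}{(1-\beta)(n-|U_i|)}\in[0,1].$$

For $i\ne i'$, the linear form $u_i-u_{i'}$ has a coefficient of absolute value at least $1/n$. Put $h=1/(8\Gamma^4)$. For independent uniform $g_z$, the probability that $|u_i-u_{i'}|<h$ is at most $2hn/g\le1/(2\Gamma^2)$. There are at most $\Gamma^2$ pairs. So we can fix the $g_z$ such that $u_0,\dots,u_N$ are $h$-separated.

**Step 3: the losses.** Choose a smooth $\chi$ with compact support in $\{\alpha<|v|<1\}$ and equal to one on $\{(1+\nu)\alpha\le|v|\le1-\nu\}$. Its derivatives of order at most $p+1$ can be bounded by $\Gamma^{O(1)}$. Put $\varrho=h/(4R)$. For amplitudes $\theta_{i,k}\in[0,1]$, define

$$V(w)=A\sum_{i=1}^N\sum_{k=0}^{k^*+T}\theta_{i,k}\,\varrho\,r_k^{p+1}\,\chi\Big(\frac x{r_k}\Big)\,\zeta\Big(\frac{y-u_i}{\varrho r_k}\Big).$$

The term $(i,k)$ is supported where $x\in I_k$ and $|y-u_i|<h/2$, so the supports are disjoint. On $I_k$, derivatives of order $\ell\le p+1$ are bounded by $A\Gamma^{O(1)}r_k^{p+1-\ell}$. Hence we can take $A=\Gamma^{-C}$, with $C$ depending only on $p$, so that

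$$n\|\nabla^\ell V\|\le\frac1{2\Gamma^2}\quad(1\le\ell\le p+1),\qquad|\partial_yV|\le\frac{(\alpha-\beta)\varrho r_k}{2}\ \text{ on }I_k.\tag{4}$$

Let $q(w)=\frac{1-\alpha}2x^2+\frac{1-\beta}2(y^2+\|w'\|^2)$. Define the losses by

$$\eta\,l(w,z)=\begin{cases}q(w)-g_zy,&z\in\mathcal D_j,\\[2pt] q(w)-\dfrac{n-m}{n-n_j}V(w),&z\notin\mathcal D_j.\end{cases}$$

By (4) and the margins $a-\alpha$ and $\beta-b$, the Hessian of $\eta l$ has spectrum in $[1-a,1-b]$. Its gradient at the origin and its derivatives of orders $3,\dots,p+1$ have norm at most $1/\Gamma$. Thus assumptions 1)–4) hold for every $\theta$. The requester's losses do not depend on $\theta$.

**Step 4: trajectories.** On $\mathcal D\setminus U_i$, write $e_t=y_t-u_i$. A round acts by

$$x_{t+1}=\alpha x_t+\kappa_i\partial_xV,\qquad e_{t+1}=\beta e_t+\kappa_i\partial_yV,$$

where $\kappa_0<1$ and $\kappa_i=1$ for $i\ge1$.

Consider a regular run with $x_0\in I_k$, so that $k\le k^*$. Since $\partial_xV=0$ on the cores, $x_t=\alpha^tx_0$ lies in the core of $I_{k+t}$. By (4) and induction,

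$$|e_t|\le2R\beta^t+\varrho r_{k+t}/2.$$

Let $t_1$ be the least integer with $(\alpha/\beta)^{t_1}\ge4R^2/\varrho$. Then $1\le t_1=O(\ln\Gamma/\omega)$, so $t_1<T$. Also $(\alpha/\beta)^{t_1}\le\Gamma^{O(1)}$. Since $r_{k+t}\ge\alpha^t/R$,

$$|e_t|\le\varrho r_{k+t}\le h/4\qquad(t_1\le t\le T).\tag{5}$$

For $i=0$, (5) shows that a regular training run meets no support of a term of $V$ from time $t_1$ on.

For $i\ge1$, (5) places the iterate where $\zeta$ is linear. Thus $\partial_yV=A\theta_{i,k+t}r_{k+t}^p$ for $t\ge t_1$, and

$$e_T=\beta^{T-t_1}e_{t_1}+Y_{i,k},\qquad Y_{i,k}:=A\sum_{t=t_1}^{T-1}\beta^{T-1-t}r_{k+t}^p\,\theta_{i,k+t}.\tag{6}$$

Here $|e_{t_1}|\le\alpha^{t_1}\le\Gamma^{O(1)}\beta^{t_1}$. Each relevant noise coordinate is at most $\sigma R\le R\beta^T\le R\alpha^Te^{-\omega T/2}$. The distance of $x_T$ from the complement of $I_{k+T}$ is at least $\nu r_{k+T+1}\ge\Gamma^{-11}\alpha^T$. As $C_p$ is large, the noise does not move $x_T$ out of its cell.

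Consequently, for some $W=\Gamma^{O(1)}$ independent of $\theta$, a regular retraining run for request $i$ outputs a point of

$$S_i=\bigcup_{k=0}^{k^*}\big\{w:\ x\in I_{k+T},\ |y-u_i-Y_{i,k}|\le W\beta^T\big\}.$$

This set depends on $\theta$ only through the row $\theta_{i,\cdot}$. Let $Z_i$ be the indicator that the unlearned model for request $i$ lies in $S_i$. Applying Definition 1 to the complement of $S_i$, and using (3), gives for every $\theta$

$$\mathbb E Z_i\ge1-\delta-13e^\epsilon\Gamma^{-2}\ge1-\delta-13/T.\tag{7}$$

**Step 5: counting queries.** Now take the amplitudes independent and uniform on $[0,1]$. Say that a query *reveals* $\theta_{i,k}$ if it lies in the support of the term $(i,k)$. A query reveals at most one amplitude, and its answer is determined by the query point and the revealed value.

Run training and the offline phase once. Then run the online phase for each of the $N$ requests, always from the same stored state. By (3) and (5), the log reveals at most $t_1+13$ amplitudes in expectation. So the total number $X$ of revealed amplitudes satisfies

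$$\mathbb EX\le t_1+13+P+NQ.\tag{8}$$

If output $i$ has $x\in I_{k+T}$ for some $0\le k\le k^*$, let $v_i$ count the times $t\in[t_1,T-1]$ for which $\theta_{i,k+t}$ is revealed nowhere in the whole experiment. Otherwise put $v_i=0$; in this case $Z_i=0$. Then

$$X\ge\sum_iZ_i(T-t_1-v_i).\tag{9}$$

First replace the advice by a fixed string. The experiment then depends on $\theta$ only through adaptive queries. If it halts, condition on its random choices and on all revealed values. The outputs and the $v_i$ are now fixed, and the unrevealed amplitudes remain independent and uniform. In particular, the $Z_i$ are conditionally independent.

If $v_i\ge1$, one of the counted times satisfies $t\ge v_i$, because $t_1\ge1$. Its coefficient in (6) is at least $AR^{-p}\beta^T\lambda^t$. Conditioning also on the other amplitudes shows that $Z_i=1$ has probability at most

$$2WR^pA^{-1}\lambda^{-v_i}\le\Gamma^{O(1)}\lambda^{-v_i}.$$

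Thus the conditional mean of $\lambda^{v_iZ_i}$ is at most $\Gamma^{O(1)}$, also when $v_i=0$. For each fixed advice string, the mean of $\lambda^{\sum_iv_iZ_i}$ is therefore at most $\Gamma^{O(N)}$, where nonhalting runs count as zero.

The true advice is one of $2^B$ strings, and the true experiment halts almost surely. Summing over strings gives $\mathbb E\lambda^{\sum_iv_iZ_i}\le2^B\Gamma^{O(N)}$. By Jensen's inequality and $\ln\lambda\ge\omega/2$,

$$\mathbb E\sum_iv_iZ_i\le\frac2\omega\big(B+O(N\ln\Gamma)\big).\tag{10}$$

Combining (7)–(10),

$$NQ+P+t_1+13\ \ge\ N\big((1-\delta)T-t_1-13\big)-\frac2\omega\big(B+O(N\ln\Gamma)\big).$$

Divide by $N$ and use $t_1+13=O(\ln\Gamma/\omega)$ to obtain (1). □

### B. Proof of Theorem 2

*Proof.* Implicit constants depend only on the parameters listed in the theorem. Write $D=2d/\delta$. Strong convexity gives $\|w^*\|\le\iota/\tau$. Since $bI\preceq DG\preceq aI$, the map $G$ is an $a$-Lipschitz diffeomorphism of $\mathbb R^d$ with a $b^{-1}$-Lipschitz inverse.

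**Step 1: parameters.** Choose $\alpha\in(a,1)$ with $\alpha^p<\bar c$. Put

$$c_1=\frac{\alpha^p+\bar c}2,\qquad\gamma=\frac{\bar c-c_1}{2d+2},\qquad r=\min\Big\{\frac12,\ \frac{\gamma}{8\eta M},\ \frac{\alpha-a}{4\eta M}\Big\}.$$

Divide $[c_1,\bar c]$ into $d+1$ equal intervals. The interior of one contains no eigenvalue of $DG(w^*)$. Let $c_0$ be its midpoint. This number is used only in the analysis.

Let $\mathcal B$ be the ball of radius $r$ about $w^*$, and put $Z=G^{t_1}(\xi^0)$. By Markov's inequality,

$$\Pr[Z\notin\mathcal B]\le a^{t_1}(s\sqrt d+\iota/\tau)/r\le\delta/3\tag{11}$$

for a suitable $t_1=O(\ln D)$. We take $t_0=t_1+t_2$, with $t_2$ chosen in Step 4, and put $\ell=T-t_1$.

**Step 2: finding $\hat w$.** Put $\varrho_k=(\tau/M)^{1/(p-1)}2^{-p^k}$. A constant number of gradient rounds from the origin gives a point within $\varrho_0$ of $w^*$.

Given $v$ with $\|v-w^*\|\le\varrho_k$, query at $v$ and form the degree-$p$ Taylor polynomial $F_v$. Move to the lexicographically first minimizer $v'$ of $\|\nabla F_v\|$ on the ball of radius $\varrho_k$ about $v$. On this ball, $\|\nabla F_v-\nabla F\|\le M\varrho_k^p/p!$. The ball contains $w^*$, so $\|\nabla F(v')\|\le2M\varrho_k^p/p!$. Hence

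$$\|v'-w^*\|\le M\varrho_k^p/\tau=\varrho_{k+1}.$$

We reach accuracy $ra^T$ after at most $\log_pT+O(\ln D)$ queries.

**Step 3: the simulated trajectory.** Taylor's theorem gives

$$\|\tilde G(w)-G(w)\|\le\eta M\|w-\hat w\|^p,\qquad\|D\tilde G(w)-DG(w)\|\le\eta M\|w-\hat w\|^{p-1}.\tag{12}$$

For $z\in\mathcal B$, put $v_0(z)=z$. Let $v_{t+1}=G\circ v_t$ for $t<t_2$, and $v_{t+1}=\tilde G\circ v_t$ for $t_2\le t<\ell$. We claim that

$$\|v_t(z)-w^*\|\le r\alpha^t,\qquad\|Dv_t(z)\|\le\alpha^t.$$

If this holds at time $t$, then $\|v_t-\hat w\|\le2r\alpha^t\le1$. By (12), the error in the map is at most $4\eta Mr^2\alpha^{2t}\le(\alpha-a)r\alpha^t$. The error in its derivative is at most $2\eta Mr\le\alpha-a$. The claim follows by induction.

The defects $e_t=G\circ v_t-v_{t+1}$ vanish for $t<t_2$. For $t\ge t_2$, (12) and the chain rule bound both $\|e_t\|$ and $\|De_t\|$ by $\eta M\alpha^{pt}$. Thus the defect hypothesis of Lemma 1 holds with

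$$\Delta=\eta M(\alpha^p/c_1)^{t_2}.$$

**Step 4: comparing distributions.** Let $\pi$ be the density of $Z$. With $\xi=G^{-t_1}(z)$,

$$\ln\pi(z)=-\frac{\|\xi\|^2}{2s^2}-\sum_{t<t_1}\ln\det DG(G^t(\xi))+\text{constant}.$$

Each $G^t(\xi)$ is a $b^{-t_1}$-Lipschitz function of $z$, and $\ln\det DG$ is $(d\eta M/b)$-Lipschitz. If $\|z-w^*\|\le2r$, then $\|\xi\|\le\iota/\tau+2rb^{-t_1}$. So on this ball $\ln\pi$ is $H$-Lipschitz, for some $H=D^{O(1)}$ depending only on the known parameters.

Because $\alpha^p/c_1<1$ is a constant, we can choose $t_2=O(\ln D)$ so that the number $\Delta'$ of Lemma 1 satisfies

$$\Delta'\le r,\qquad\Delta'\bar c^{-t_1}\le\delta/3,\qquad e^{H\Delta'}(1-\Delta')^{-d}\le1+\delta/3.$$

Let $\Psi$ be the map given by the lemma. It is injective, and its inverse increases Lebesgue measure by a factor of at most $(1-\Delta')^{-d}$. Also $\pi(z)\le e^{H\Delta'}\pi(\Psi(z))$ on $\mathcal B$. For every Borel set $E$, it follows that

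$$\Pr[Z\in\mathcal B,\ \Psi(Z)\in E]\le(1+\delta/3)\Pr[Z\in E].\tag{13}$$

Let $\mathsf n$ denote the independent output noise. Skip-Fun outputs $v_\ell(Z)+\mathsf n$ when $Z\in\mathcal B$. Since $c\ge\bar c$, one of two cases applies.

- If $b\ge\bar c$, every eigenvalue of $DG(w^*)$ exceeds $c_0$. Then $v_\ell(z)=G^\ell(\Psi(z))$ exactly.
- If $\sigma\ge\bar c^T$, then (2) bounds the total variation distance between $v_\ell(z)+\mathsf n$ and $G^\ell(\Psi(z))+\mathsf n$ by $\Delta'c_0^\ell/\sigma\le\Delta'\bar c^{-t_1}\le\delta/3$.

In both cases, (11) and (13) give, for every Borel set $S$,

$$\Pr[\tilde w\in S]\le\frac{2\delta}3+\Big(1+\frac\delta3\Big)\Pr[G^\ell(Z)+\mathsf n\in S]\le\Pr[\mathscr A(\mathcal D^u)\in S]+\delta.$$

Taking complements gives the reverse inequality. The queries are those of Step 2, one at $\hat w$, and $t_0=O(\ln D)$ true rounds. □

### C. Proof of Theorem 3

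*Proof.* Implicit constants may depend on all fixed parameters. Let $T$ be large, put $\gamma=(\ln T)^{-2}$, and let $x$ be the first coordinate. Define

$$h=\eta(\tau+\mu)/2,\qquad x^\circ=m\eta\iota/(nh),\qquad r_0=\min\{1,x^\circ/4\}.$$

For a small constant $0<A\le1/3$ and independent uniform $\theta_k\in[0,1]$, put

$$z_0=0,\qquad z_{k+1}=z_k+A\theta_kr_k^p,\qquad r_{k+1}=\gamma Ar_k^p.$$

The intervals $E_k=[z_k-2r_k,z_k+2r_k]$ satisfy $E_{k+1}\subseteq[z_k-r_k,z_k+r_k]$.

Put $\bar\rho=\max\{a,\rho\}$, and let $\ell$ be the largest integer with $r_\ell\ge\bar\rho^{T/2}$. The recursion gives $p^{k-1}\ln3\le\ln(1/r_k)\le O(p^k\ln(1/\gamma))$ for $k\ge1$. Hence $\ell=\log_pT\pm O(\ln\ln T)$. Define

$$V(x)=hA\sum_{k<\ell}\theta_kr_k^{p+1}\zeta\Big(\frac{x-z_k}{r_k}\Big).$$

Let $\eta l$ equal $\frac h2\|w\|^2-\eta\iota x$ for the deleted records, and $\frac h2\|w\|^2$ for the other records of client $j$. For all other clients, let it equal $\frac h2\|w\|^2-\frac{n-m}{n-n_j}V(x)$.

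At any point, at most one term of $V$ has a nonzero derivative of order two or more. Also $\sum_kr_k^p\le2$. All derivatives of orders $1,\dots,p+1$ are therefore $O(A)$, and assumptions 1)–4) hold for small $A$.

On $E_\ell$ we have $V'=hz_\ell$, so the retained loss is minimized at $(z_\ell,0,\dots,0)$. The retrained model has expected distance $O(\bar\rho^T)$ from this point. By Markov's inequality, its first coordinate lies in $E_\ell$ with probability at least $1-\gamma$. By Definition 1, the same holds for the unlearned model with probability at least $1-\delta-e^\epsilon\gamma$.

The function $V$ vanishes outside $E_0$, so the original loss is minimized at $(x^\circ,0,\dots,0)$. By contraction and Markov's inequality, there is $t_1=O(\ln(1/\gamma))$ such that, with probability at least $1-\gamma$, all training iterates from time $t_1$ on have $x\notin E_0$. On this event, the log can be generated with $t_1$ queries by using $V=0$ afterwards.

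Consider the procedure that generates the log in this way and then unlearns. List its query points, followed by its output repeated indefinitely. Compare it with a reference run in which the $k$-th query, for $1\le k\le\ell$, is answered using only the terms $0,\dots,k-1$ of $V$.

The $k$-th point of the reference run depends only on the procedure's random choices and on $\theta_0,\dots,\theta_{k-2}$. Given these, $z_k$ is uniform on an interval of length $r_k/\gamma$. So the first coordinate of that point lies in $E_k$ with probability at most $4\gamma$.

If none of these $\ell$ events occurs, the two runs agree on their first $\ell$ points, because the omitted terms are supported in $E_k$. None of those points then has its first coordinate in $E_\ell$. An output with first coordinate in $E_\ell$ thus requires at least $\ell-t_1$ online queries. Averaging over $\theta$,

$$Q\ge\big(1-\delta-(e^\epsilon+1+4\ell)\gamma\big)(\ell-t_1)\ge(1-\delta)\log_pT-O(\ln\ln T).\qquad\square$$
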